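# Admissibility of weighted proportions and a classification of conversions from number to volume

Claude

*Autonomous unpublished manuscript*

## Summary

In particle size measurement, proportions by number are converted to proportions by volume through weighting. We ask which conversions give plug-in estimators that are admissible under quadratic loss. The usual weighted proportion is admissible in the unrestricted nonparametric model. Our main results are converses. They concern grouped data and a random number of particles whose law is known, has finite mean and charges every positive integer. With two bins, the plug-in estimator of a continuous function is admissible if and only if the function is an affine transform of a weighted proportion. With $d$ bins, we allow the weights to depend on the frequencies, and find all continuous conversions with weights bounded away from zero and infinity whose plug-in estimators are admissible. They are weighted proportions of the orders in which the bins can first appear. The family has $(d-2)2^{d-1}+1$ parameters, and its only continuously differentiable members are those with constant weights.

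*Some key words*: Admissibility; Ancillarity paradox; Particle size distribution; Plackett–Luce model; Pólya urn; Shrinkage.

## 1. Introduction

Suppose that particle diameters $X_1,X_2,\ldots$ are drawn independently from a distribution $F$ on $\mathbb R_+=(0,\infty)$. For a positive weight function $w$ and a set $\Delta$, the weighted proportion is

$$T(F)=\int_\Delta w\,dF\Big/\int w\,dF. \tag{1}$$

When $w$ is the cube of the diameter, this is the share of the total volume carried by particles with diameters in $\Delta$. Its standard estimator is $T(F_n)$, where $F_n$ is the empirical distribution.

Goldenshluger & Faraggi (2000) showed that $T(F_n)$ is asymptotically efficient but unstable, and proposed to shrink the contribution of sparsely occupied bins. In their simulations this lowered the mean squared error in most cases, though not in all. Two questions follow. Could some other modification lower the error at every $F$? If not, which other ways of converting a histogram, with weights that may depend on the histogram itself, are equally impossible to improve?

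For the unweighted frequencies, admissibility is classical (Johnson, 1971; Alam, 1979). The stepwise Bayes method (Hsuan, 1979) extends it to nonparametric estimators (Meeden, Ghosh & Vardeman, 1985). Nonlinear functions behave differently: the plug-in estimator of the binomial variance is admissible for $n\le5$ and inadmissible for $n\ge6$ (Brown, Chow & Fong, 1992). For a given estimand and a fixed sample size, the complete class theorems of Johnson (1971) and Brown (1981) reduce admissibility to the existence of suitable priors. They do not say for which estimands the plug-in estimator has such priors. Diaconis & Ylvisaker (1979) studied the priors that give linear posterior means, and Hartigan (1998) matched Bayes and maximum likelihood estimators asymptotically. In our problem the match must be exact, and both the estimand and the prior are unknown.

We answer the first question in the negative, by a small adaptation of the stepwise Bayes method. Our main contribution concerns the second question. We let the number of particles be random with a known law, as when all particles in a portion of a suspension of known concentration are measured, and suppose that every sample size is possible. For two bins, admissibility then singles out weighted proportions among all continuous functions, up to affine changes. For more bins, we classify the continuous conversions with weights bounded above and below. Here there are further solutions, built from the ranking probabilities of Luce (1959) and Plackett (1975). We know of no earlier classification of either kind. The randomness of the sample size matters, and this is an instance of the ancillarity paradox of Brown (1990); see He (1990) for another multinomial instance.

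Section 2 treats the standard and shrinkage estimators, and § 3 gives the classifications. Three examples in § 4 illustrate the results and their assumptions, and § 5 discusses their scope. All proofs are collected in the Appendix.

## 2. The standard estimator

### 2·1. *Admissibility*

We observe $X_1,\ldots,X_N$, where $N\ge1$ is independent of the diameters. Throughout the paper the probabilities $a_n=\operatorname{pr}(N=n)$ are known and $E(N)<\infty$. A fixed sample size is a special case. The loss is squared Euclidean distance, so randomised estimators need not be considered. An estimator is admissible if no other has a risk that is nowhere larger and somewhere smaller.

**Theorem 1.** *Let $w$ be positive and measurable. Let $\mathscr F$ be a class of distributions with $\int w\,dF<\infty$ that contains all finitely supported distributions. Then $T(F_N)$ is admissible for $T(F)$ over $\mathscr F$. The same holds for simultaneous estimation with finitely many sets $\Delta$.*

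The theorem covers the class of all $F$ with $\int w^2\,dF<\infty$. It does not cover classes with a prescribed bound on a moment.

### 2·2. *Grouped data and shrinkage*

From now on the diameters are grouped into $d\ge2$ bins. The bin probabilities $f=(f_1,\ldots,f_d)$ range over the closed simplex $\mathscr S$, whose relative interior is $\mathscr S^\circ$. The vector of counts is $x$, and $|x|=\sum x_k=N$. A function $g$ on $\mathscr S$ is extended to nonzero vectors with nonnegative entries by $g(x)=g(x/|x|)$. Thus $g(x)$ is the plug-in, or maximum likelihood, estimator of $g(f)$. For bin weights $w_k>0$ the weighted proportions are

$$t_k(f)=\frac{w_kf_k}{\sum_jw_jf_j}\quad(k=1,\ldots,d). \tag{2}$$

Call an estimator, defined for all sample sizes, *improvable* if there is an $n_0$ such that it is inadmissible whenever $a_1,\ldots,a_{n_0}$ are all positive. In particular, an improvable estimator is inadmissible when $N$ is a Poisson variable conditioned to be positive.

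The shrinkage estimator of Goldenshluger & Faraggi (2000, eqn (16)) is

$$\tilde t_k=t_k(x)\,\frac{x_k}{x_k+\kappa(1-x_k/N)}.$$

For $\kappa>0$ its entries sum to less than one when two or more bins are occupied, so the vector is improved by projection on to $\mathscr S$. A single entry can also be improved.

**Proposition 1.** *For $d=2$ and every fixed $\kappa>0$, the estimator $\tilde t_1$ of $t_1(f)$ is improvable.*

## 3. Conversions with admissible plug-in estimators

### 3·1. *Two bins*

Write $f=(p,1-p)$. The next result assumes neither smoothness nor monotonicity.

**Theorem 2.** *Let $g:[0,1]\to\mathbb R$ be continuous. If*

$$g(p)=\alpha+\beta\,\frac{wp}{wp+1-p} \tag{3}$$

*for some real $\alpha,\beta$ and some $w>0$, then $g(x_1/N)$ is admissible for $g(p)$. Otherwise it is improvable.*

### 3·2. *Construction for several bins*

A *conversion* is a continuous map $\Phi:\mathscr S\to\mathscr S$ such that, for some constant $C$,

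$$C^{-1}f_k\le\Phi_k(f)\le Cf_k\quad(f\in\mathscr S;\ k=1,\ldots,d). \tag{4}$$

Condition (4) says that $\Phi$ has the form (2), with weights that may depend on $f$ but stay between two positive constants.

For an ordering $\sigma=(\sigma_1,\ldots,\sigma_r)$ of some of the bins, put

$$P_\sigma(f)=\prod_{j=1}^r\frac{f_{\sigma_j}}{f_{\sigma_j}+\cdots+f_{\sigma_r}}.$$

This Plackett–Luce probability is the chance that, in unlimited sampling from $f$, those bins first appear in the order $\sigma$. Give each ordering of all $d$ bins a weight $v(\sigma)>0$, and define

$$\Phi^v_k(f)=\sum_{\sigma:\,\sigma_1=k}v(\sigma)P_\sigma(f)\Big/\sum_\sigma v(\sigma)P_\sigma(f)\quad(f\in\mathscr S^\circ). \tag{5}$$

This is the functional (1) on the space of orderings, with $\Delta=\{\sigma:\sigma_1=k\}$. Since $\sum_{\sigma_1=k}P_\sigma(f)=f_k$, it satisfies (4) on $\mathscr S^\circ$, and it reduces to (2) when $v(\sigma)=w_{\sigma_1}$.

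**Proposition 2.** *The map $\Phi^v$ determines $v$ up to a constant factor. It extends continuously to $\mathscr S$ if and only if*

$$v(\sigma)\propto\prod_{j=1}^dq(\sigma_j\mid\{\sigma_1,\ldots,\sigma_{j-1}\}), \tag{6}$$

*where, for each proper subset $J$ of the bins, $q(\cdot\mid J)$ is a positive probability vector on the complement of $J$. On each open face of $\mathscr S$ the extension again has the form (5).*

In the theory of rankings, (6) is known as L-decomposability (Critchlow, Fligner & Verducci, 1991). It is no restriction when $d\le3$. The number of free parameters is $\sum_J(d-|J|-1)=(d-2)2^{d-1}+1$. For $d=2,3,4$ this gives $1,5,17$, against $1,2,3$ for the family (2).

### 3·3. *Classification*

**Theorem 3.** *Let $\Phi$ be a conversion, that is a continuous map from $\mathscr S$ to $\mathscr S$ satisfying (4). If $\Phi$ is given by (5) and (6), then $\Phi(x)$ is admissible for $\Phi(f)$. Otherwise it is improvable.*

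**Corollary 1.** *Let $a_n>0$ for all $n\ge1$. Let $\Phi$ be a conversion for which every ratio $\Phi_k(f)/f_k$ has a limit at every vertex of $\mathscr S$; this holds if $\Phi$ is continuously differentiable on $\mathscr S$. Then $\Phi(x)$ is admissible if and only if $\Phi$ has the form (2) with constant weights.*

The proof of the second part of Theorem 3 has three stages. First, an estimator that is not improvable is a posterior mean under a single prior, and this identity extends from integer counts to all positive real counts. Secondly, letting all counts tend to zero shows that $\Phi_k(x)\propto x_kH_k(x)$, where $H_k$ depends only on the ratios among the other counts. Thirdly, letting one count tend to infinity gives equations of the same form with one bin fewer, and induction identifies $H_k$.

## 4. Examples

*Example 1.* Take three bins, with indices read modulo 3, and let

$$\Phi_k(f)\propto f_k\left(1+\frac{f_{k+1}}{f_{k+1}+f_{k+2}}\right).$$

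This is (5) with $v=2$ on the cyclic shifts of $(1,2,3)$ and $v=1$ elsewhere, so the plug-in estimator is admissible. When only bins $k$ and $k+1$ are occupied, bin $k$ has twice the weight of bin $k+1$. These comparisons form a cycle, which no constant weights can reproduce.

*Example 2.* The estimator $(x_1/n)^2$ is admissible for $p^2$ at every fixed sample size $n$; a short verification is in the Appendix. By Theorem 2 it is inadmissible when $N$ has a known, zero-truncated Poisson law, although $N$ is ancillary. Thus admissibility at each fixed sample size does not imply (3).

*Example 3.* Take three bins and let

$$\Phi_k(f)\propto(1-f_k)^{-1}, \tag{7}$$

with each vertex mapped to itself. This map is continuous, but it violates (4) because it can give positive mass to an empty bin. Its plug-in estimator is nevertheless admissible for every law of $N$ with finite mean. The proof in the Appendix uses a prior on the angles of an acute triangle. Hence (4) cannot simply be omitted from Theorem 3.

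## 5. Discussion

Theorem 1 is no objection to shrinkage as a means of improving repeatability. It shows that, in the unrestricted model, a reduction in mean squared error at one distribution must be paid for at another. The improvements in Theorems 2 and 3 come from a separation argument and change the estimator at finitely many samples. We give no bound on their size.

We have not classified the estimands whose plug-in estimators are admissible at every fixed $n$, nor the continuous maps that violate (4). Examples 2 and 3 show that both classes contain further solutions. Our converses also require the law of $N$ to be known, because the improved estimator depends on it.

## Appendix

### *Proofs*

Write $e_k$ for the unit vectors, $\mathbf 1=\sum e_k$ and $f^x=\prod f_k^{x_k}$. Let $\mathscr S_J$ be the set of $f\in\mathscr S$ with support exactly $J$. Put $B(x)=\prod\Gamma(x_k)/\Gamma(|x|)$, the product being over the support of $x$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

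The first lemma is the usual stepwise Bayes argument.

**Lemma A1.** *Let $g:\mathscr S\to\mathbb R^r$ be bounded and measurable. Suppose that for every nonempty $J$ there is a bounded positive function $W_J$ on $\mathscr S_J$ such that*

$$E[\{g(f)-g(x)\}W_J(f)]=0,\quad f\sim\operatorname{Dirichlet}(x),$$

*for all integer $x$ with support $J$. Then an estimator whose risk nowhere exceeds that of $g(x)$ equals $g(x)$ at every ordered sample whose size has positive probability.*

*Proof.* Otherwise let $J$ be minimal among the supports of samples at which the two estimators differ. For $f\in\mathscr S_J$, the inequality between the risks remains valid when both are restricted to samples with support $J$. Integrate it against $W_J(f)\prod_{j\in J}f_j^{-1}\,df$, read as a point mass if $|J|=1$. The integral for $g(x)$ is finite, since summation over $x$ with support $J$ and $|x|=n$ gives

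$$\sum_x\frac{n!}{\prod x_j!}B(x)=\sum_x\frac{n}{\prod_{j\in J}x_j}\le d(1+\log n)^{d-1}.$$

At each of these samples $g(x)$ is the posterior mean. The other integral is therefore strictly larger, a contradiction. □

*Proof of Theorem 1.* Suppose that an estimator has risk nowhere larger than that of $T(F_N)$. Fix a sample whose size has positive probability, let $z_1,\ldots,z_d$ be its distinct values, and restrict $F$ to these points. Put $W_J(f)=\sum w(z_j)f_j$. Both $W_J$ and $TW_J$ are linear in $f$, and the Dirichlet mean is $x/|x|$. By Lemma A1 the two estimators agree at the chosen sample, which was arbitrary. □

*Proof of Proposition 2.* Let $\sigma^k$ be the ordering $\sigma$ with $k$ moved to the front. If $f_{\sigma_{j+1}}/f_{\sigma_j}\to0$ for all $j$, then

$$\Phi_k^v(f)/f_k\to v(\sigma^k)/v(\sigma). \tag{A1}$$

Any ordering can be reached from any other by such moves, so $\Phi^v$ determines $v$ up to a factor.

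Now let $f\in\mathscr S^\circ$ tend to $f^*\in\mathscr S_J$. For orderings $\sigma$ of $J$ and $\tau$ of its complement, the concatenation $\sigma\tau$ satisfies

$$P_{\sigma\tau}(f)=\{P_\sigma(f^*)+o(1)\}P_\tau(f).$$

The probabilities of all other orderings tend to zero. Under (6) we have $v(\sigma\tau)=v_J(\sigma)v'_J(\tau)$, and so $\Phi^v(f)\to\Phi^{v_J}(f^*)$, with zero entries outside $J$. This gives the continuous extension and its form on the faces.

Conversely, suppose that a continuous extension exists. Approaching $f^*$ with $P_\tau(f)\to1$ shows that the weights $\sigma\mapsto v(\sigma\tau)$ define the same map on $\mathscr S_J$ for every $\tau$. By the first paragraph they are proportional. Normalise $v$ to be a probability distribution. The conditional law of the next bin, given an initial segment $\sigma$, then depends only on the set $J$ of its entries. This is (6). □

**Lemma A2.** *Let $g:\mathscr S\to\mathbb R^r$ be continuous, and let $\hat g(x)$ be a bounded estimator of $g(f)$ that is not improvable. For every vector $b$ of positive integers there is a probability measure $\nu$ on $\mathscr S$ such that*

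$$\int\{g(f)-\hat g(b+z)\}f^z\,d\nu=0 \tag{A2}$$

*for all vectors $z$ of nonnegative integers. If $\hat g(x)=g(x)$, and $\mu$ is the measure $f^{-b}\,d\nu$ on $\mathscr S^\circ$, then*

$$\int_{\{f^x>s\}}\{g(f)-g(x)\}\,d\mu=0\quad(x\in\mathbb R_+^d,\ s>0). \tag{A3}$$

*Proof.* The probability of the counts $x$ is $\omega(x)f^x$, where $\omega(x)=a_{|x|}|x|!/\prod x_k!$. Suppose that a finite sum

$$Z(f)=\sum_zf^z\langle u_z,\,g(f)-\hat g(b+z)\rangle$$

is strictly positive on $\mathscr S$. Whenever the finitely many $\omega(b+z)$ involved are positive, add $\varepsilon u_z/\omega(b+z)$ to the estimate at $b+z$. The risk changes by $f^b\{-2\varepsilon Z(f)+O(\varepsilon^2)\}$, with a remainder uniform in $f$. This would make $\hat g$ improvable.

The linear space of such sums therefore misses the open cone of strictly positive continuous functions. The Hahn–Banach and Riesz theorems give $\nu$.

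For (A3), first let $x$ have positive integer entries, and put $m_0=1+\max b_k$. For $m\ge m_0$ take $z=mx-b$. Then $f^z$ vanishes on the boundary of $\mathscr S$, and $g(mx)=g(x)$, so

$$\int\{g(f)-g(x)\}(f^x)^m\,d\mu=0.$$

The image of the finite measure $\{g(f)-g(x)\}f^{m_0x}\,d\mu$ under $f\mapsto f^x$ has all its moments zero, and hence vanishes. Thus $\int\{g(f)-g(x)\}\psi(f^x)\,d\mu=0$ for every continuous $\psi$ that vanishes near zero. Rescaling extends this to rational $x$. It extends to real $x$ by continuity, since $\mu$ is finite on compact subsets of $\mathscr S^\circ$. Approximating an indicator by such $\psi$ gives (A3). □

If $g\ge0$, integrating (A3) over $s$ gives

$$\int g(f)f^x\,d\mu=g(x)\int f^x\,d\mu\quad(x\in\mathbb R^d_+), \tag{A4}$$

where the integrals may be infinite.

*Proof of Proposition 1.* Write $\hat g(m,l)$ for $\tilde t_1$ at $x=(m,l)$, and suppose that it is not improvable. Use (A2) with $b=(1,1)$. Since $0<\hat g(m,l)<1$ for $m,l\ge1$, the choices $z=e_1,e_2$ show that $\nu$ is not carried by the vertices. Hence $M(m,l)=\int p^{m-1}(1-p)^{l-1}\,d\nu>0$.

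Put $\theta=M(m+1,l)/M(m,l)$, so that $M(m,l+1)/M(m,l)=1-\theta$. By (A2),

$$\hat g(m,l)=\theta\hat g(m+1,l)+(1-\theta)\hat g(m,l+1).$$

For fixed $m$, $\hat g(m,l)$ is rational in $l$ and asymptotic to $(w_1/w_2)\psi_m/l$, where $\psi_m=m^2/(m+\kappa)$. It follows that

$$\theta=r_m/l+O(l^{-2}),\qquad r_m=\psi_m/(\psi_{m+1}-\psi_m).$$

Thus $M(m,l)\asymp l^{-r_m}$ and $M(m+1,l)/M(m,l)\asymp l^{-1}$ as $l\to\infty$, which forces $r_2=r_1+1$. However,

$$r_2-r_1-1=-\frac{8\kappa^2}{(2+3\kappa)(6+5\kappa)}\ne0.\qquad\square$$

**Lemma A3.** *Suppose that positive numbers $K(m,l)$, defined for integers $m,l\ge m_0$, satisfy*

$$K(m,l)=K(m+1,l)+(1-\gamma_l)K(m,l+1)=(1-\delta_m)K(m+1,l)+K(m,l+1),$$

*with $\delta_{m_0}>0$. Then all $\delta_m$ are positive, and $1/\delta_m$ is an affine function of $m$.*

*Proof.* Subtraction gives $\delta_mK(m+1,l)=\gamma_lK(m,l+1)$, so all $\gamma_l$ and $\delta_m$ are positive. Moreover,

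$$\frac{K(m+1,l)}{K(m,l)}=\frac{\delta_m^{-1}}{\delta_m^{-1}+\gamma_l^{-1}-1},\qquad\frac{K(m,l+1)}{K(m,l)}=\frac{\gamma_l^{-1}}{\delta_m^{-1}+\gamma_l^{-1}-1}.$$

Computing $K(m+1,l+1)/K(m,l)$ in the two possible ways gives $\delta_{m+1}^{-1}-\delta_m^{-1}=\gamma_{l+1}^{-1}-\gamma_l^{-1}$ for all $m$ and $l$. □

*Proof of Theorem 2.* Under (3), Lemma A1 applies with $W_J=wf_1+f_2$.

Conversely, suppose that $g$ is not constant and that its plug-in estimator is not improvable. On some open interval $g$ differs from both $g(0)$ and $g(1)$. Choose $b$ so that the proportions corresponding to $b+e_1$ and $b+e_2$ lie in this interval. Then (A2) with $z=e_1,e_2$ shows that $\nu$ is not carried by the endpoints, so $\mu\ne0$. The mass of $\mu$ is infinite, since otherwise letting $s\to0$ in (A3) would make $g$ constant.

Every interval $(p_0,p_1)$ with $0<p_0<p_1<1$ has the form $\{f^x>s\}$, with

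$$\frac{x_1}{x_2}=\frac{\log\{(1-p_0)/(1-p_1)\}}{\log(p_1/p_0)}.$$

For $p_0=e^{-u}$ and $p_1=1-e^{-ru}$ this ratio tends to $r$ as $u\to\infty$. Put $V_0(u)=\mu(e^{-u},\tfrac12]$ and $V_1(u)=\mu(\tfrac12,1-e^{-u})$. The mass of $(p_0,p_1)$ tends to infinity, while compact subsets of $(0,1)$ have finite mass. Hence (A3) and continuity give

$$g\left(\frac r{1+r}\right)=\lim_{u\to\infty}\frac{g(0)V_0(u)+g(1)V_1(ru)}{V_0(u)+V_1(ru)}.$$

In particular $g(0)\ne g(1)$. After an affine change we may take $g(0)=0$ and $g(1)=1$, and then $g$ is nondecreasing. If $g$ were 0 or 1 at an interior point, (A3) would make it constant $\mu$-almost everywhere, and then constant. Therefore

$$\Omega(r)=\lim_{u\to\infty}V_1(ru)/V_0(u)$$

exists, is positive and continuous, and equals $g/(1-g)$ evaluated at $r/(1+r)$. As in the theory of regular variation, its definition gives $\Omega(rr')\Omega(1)=\Omega(r)\Omega(r')$. Thus $\Omega(r)=wr^\rho$ with $w,\rho>0$.

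It remains to show that $\rho=1$. For large integers $m$ and $l$, let $U_1(m,l)$ and $U_2(m,l)$ be the integrals of $g$ and $1-g$ against $p^m(1-p)^l\,d\mu$. They are finite and positive, and each satisfies $U(m,l)=U(m+1,l)+U(m,l+1)$. By (A4) we may put $K=l^\rho U_1=wm^\rho U_2$. Lemma A3 applies with $\delta_m=\gamma_m=1-\{m/(m+1)\}^\rho$. But

$$\frac1{\delta_m}=\frac m\rho+\frac{\rho+1}{2\rho}+\frac{\rho^2-1}{12\rho m}+O(m^{-2}),$$

which is affine only if $\rho=1$. □

*Difference equations.* The next two lemmas contain the main part of the proof of Theorem 3. For a function on $\mathbb R_+^d$ put

$$D_j\phi(x)=\phi(x+e_j)-\phi(x),\qquad L=\sum_jx_jD_j.$$

Call a function *regular* if it is bounded, homogeneous of degree zero and Lipschitz in $(\log x_1,\ldots,\log x_d)$. Call a positive function $h$ *tame* if $h(x+\theta e_j)\asymp h(x)$, uniformly in $x$, $j$ and $\theta\in[0,1]$.

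Consider a Pólya urn with initial masses $x$. A colour keeps its initial mass until it is first drawn, so colours first appear in the order $\sigma$ with probability $P_\sigma(x)$. The draws are also a Dirichlet$(x)$ mixture of independent sequences (Blackwell & MacQueen, 1973). This gives the first of the familiar identities

$$E\{P_\sigma(f)\}=P_\sigma(x)\ \text{ for } f\sim\operatorname{Dirichlet}(x),\qquad LP_\sigma=0. \tag{A5}$$

The second follows because Dirichlet$(x)$ is the mixture of the laws Dirichlet$(x+e_j)$ with weights $x_j/|x|$.

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on the positive integers. It exists for every bounded sequence and respects sums, products and inequalities. For a bounded sequence $\phi$ put

$$\Lambda\phi=\operatorname*{Lim}_R\ \operatorname*{Lim}_u\ \frac1{\log R}\sum_{t=u}^{Ru-1}\frac{\phi(t)}t.$$

This is a positive linear functional that extends the ordinary limit. If $\phi$ and $\psi$ are both bounded and $\iota\in\{0,1\}$, then

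$$\psi(t)=(t+\iota)\{\phi(t+1)-\phi(t)\}\ \text{ for all } t\quad\Longrightarrow\quad\Lambda\psi=0. \tag{A6}$$

Indeed $\psi(t)/t=\phi(t+1)-\phi(t)+O(t^{-2})$, and the sum telescopes.

**Lemma A4.** *A regular function $H$ on $\mathbb R_+^r$ with $LH=0$ is a linear combination of the functions $P_\sigma$, where $\sigma$ runs over the orderings of $\{1,\ldots,r\}$.*

*Proof.* For $r=1$, $H$ is constant. Let $r\ge2$. The equation $LH=0$ at $x/t$, together with homogeneity, gives

$$H(x)=\sum_j\frac{x_j}{|x|}H(x+te_j)\quad(t>0).$$

Apply $\Lambda$ in $t$ to obtain $H(x)=\sum_j(x_j/|x|)H^{(j)}(x)$. By the Lipschitz property, $H^{(j)}$ does not depend on $x_j$. For example, with $x=(x_1,y)$ we have $H^{(1)}(y)=\Lambda H(\cdot,y)$.

The function $H^{(1)}$ is bounded and Lipschitz in the logarithms, and $LH^{(1)}=0$ by (A6). It is also homogeneous. Indeed $H(t,cy)=H(t/c,y)$, so

$$\sum_{t=u}^{Ru-1}\frac{H(t,cy)}t=\int_{u/c}^{Ru/c}H(t,y)\,\frac{dt}t+O(u^{-1}),$$

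and the integral differs from its value at $c=1$ by at most $2|\log c|\sup|H|$. The same holds for every $H^{(j)}$. Induction completes the proof, because $(x_j/|x|)P_\tau(x)=P_{j\tau}(x)$ for each ordering $\tau$ of the other indices. □

**Lemma A5.** *Let $d\ge1$, and let $h$ be tame on $\mathbb R_+^d$. For each $k$ let $H_k$ be regular, bounded below by a positive constant and independent of $x_k$. Suppose that*

$$(L+D_k)(hH_k)=0\quad(k=1,\ldots,d). \tag{A7}$$

*Then:*

(a) *each $H_k$ is a linear combination of the $P_\tau$, where $\tau$ orders the indices other than $k$;*

(b) *$D_1h(x)=\cdots=D_dh(x)=0$ on a dense set of $x$.*

*Proof.* We first show that (a) implies (b). By (A5), $(L+D_k)H_k=0$, so (A7) becomes

$$\sum_j\{x_j+I(j=k)\}H_k(x+e_j)\,D_jh(x)=0\quad(k=1,\ldots,d).$$

The determinant of this linear system is a rational function of $x$. Near the origin the diagonal entries are bounded below and the others tend to zero. The determinant is therefore not identically zero, so it is nonzero on a dense set, and (b) follows.

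We prove (a) by induction. For $d=1$, $H_1$ is constant, and $P_\tau=1$ for the empty ordering. Let $d\ge2$ and write $x=(t,y)$. By symmetry it suffices to treat $H_1$.

*Step 1.* We claim that, for $k\ge2$ and fixed $y$,

$$H_k(cu,y)-H_k(u,y)\to0\quad(u\to\infty), \tag{A8}$$

uniformly for $c$ in compact subsets of $\mathbb R_+$.

Take $k=2$. Put $\xi=(1,y)/u$, and $x^{ml}=\xi+me_1+le_2$ for integers $m,l\ge0$. Any sequence of real numbers $u\to\infty$ has a subsequence along which, for all $m$ and $l$,

$$H_1(x^{ml})\to\alpha_l,\qquad H_2(x^{ml})\to\beta_m,\qquad\frac{m!\,l!}{(m+l)!}\,\frac{h(x^{ml})}{h(\xi)}\to K(m,l).$$

All these limits are finite and positive. Evaluate the first two equations of (A7) at $x^{ml}$ and divide by $h(\xi)$. By tameness the terms with $j\ge3$ are $O(u^{-1})$. The limiting equations are those of Lemma A3, with $m_0=0$ and

$$1-\gamma_l=\frac{l\alpha_{l+1}}{(l+1)\alpha_l},\qquad1-\delta_m=\frac{m\beta_{m+1}}{(m+1)\beta_m}.$$

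Since $\delta_0=1$ and $\delta_1<1$, that lemma gives $1/\delta_m=1+\lambda m$ with $\lambda>0$. Hence

$$\beta_{m+1}/\beta_m=(m+1)/(m+\lambda^{-1})\quad(m\ge1),$$

and $\beta_m\asymp m^{1-1/\lambda}$. The $\beta_m$ lie between two positive constants, so $\lambda=1$ and $\beta_m=\beta_1$ for $m\ge1$.

Now $H_2(x^{ml})=H_2(mu+1,y)=H_2(mu,y)+o(1)$. This proves (A8) for integer $c$. Rescaling $u$ gives it for rational $c$, and the Lipschitz property gives the uniform statement.

It follows that the functions $\bar H_k(y)=\operatorname{Lim}_uH_k(u,y)$, for $k\ge2$, are homogeneous. They inherit the other properties of $H_k$, now in $d-1$ variables. Also, by (A8), every bounded sequence $\phi$ satisfies

$$\Lambda\{\phi(\cdot)H_k(\cdot,y)\}=\bar H_k(y)\,\Lambda\phi. \tag{A9}$$

*Step 2.* We claim that, for fixed $y$, the sequence $h(1,y),h(2,y),\ldots$ lies between two positive constants. The first equation of (A7) reads

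$$(t+1)H_1D_1h=-\sum_{j\ge2}y_jD_j(hH_1).$$

At $y=\varepsilon\mathbf 1$, tameness gives $h(t+1,\varepsilon\mathbf 1)/h(t,\varepsilon\mathbf 1)=1+O(\varepsilon)$. For each integer $t$ we can therefore choose $\varepsilon\in(0,1)$ so that $h(t,\varepsilon\mathbf 1)/h(1,\varepsilon\mathbf 1)\in[\tfrac12,2]$. Tameness then gives

$$h(t,y)\asymp h(t,\varepsilon\mathbf 1)\asymp h(1,\varepsilon\mathbf 1)\asymp h(1,y),$$

with constants that depend on $y$ but not on $t$ or $\varepsilon$.

*Step 3.* By Step 2, $\bar h(y)=\Lambda h(\cdot,y)$ is well defined and positive. It is tame because $\Lambda$ is positive. In each equation of (A7) the terms with $j\ge2$ are bounded in $t$, and hence so is the term involving $D_1$. Apply $\Lambda$. That term disappears by (A6), and (A9) gives

$$L(\bar hH_1)=0,\qquad(L+D_k)(\bar h\bar H_k)=0\quad(k=2,\ldots,d),$$

where $L$ now acts on $y$.

The second group of equations is (A7) in dimension $d-1$. By the induction hypothesis and (b), all $D_j\bar h$ vanish on a dense set. There the first equation reduces to $LH_1=0$, which then holds everywhere by continuity. Lemma A4 gives (a). □

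*Proof of Theorem 3.* Suppose that (5) and (6) hold. By Proposition 2, $\Phi=\Phi^{v_J}$ on $\mathscr S_J$. By (A5), Lemma A1 applies with $W_J=\sum_\sigma v_J(\sigma)P_\sigma$. Hence $\Phi(x)$ is admissible.

Conversely, suppose that $\Phi(x)$ is not improvable.

*Step 1.* Take $b=\mathbf 1$ in Lemma A2. Let $J$ be maximal with $\nu(\mathscr S_J)>0$, and take $z=\sum_{j\in J}e_j$. Only $\mathscr S_J$ contributes to (A2). For $k\notin J$ we would have $\Phi_k=0$ on $\mathscr S_J$ and $\Phi_k(b+z)>0$, contradicting (A2). Thus $\nu(\mathscr S^\circ)>0$ and $\mu\ne0$.

For $x\in\mathbb R_+^d$ put

$$M(x)=\int f^x\,d\mu,\qquad U_k(x)=\int\Phi_k(f)f^x\,d\mu.$$

By (A4) and (4),

$$U_k(x)=\Phi_k(x)M(x),\qquad M(x+e_k)\asymp U_k(x)\asymp\frac{x_k}{|x|}M(x). \tag{A10}$$

Since $M(x+\mathbf 1)\le1$, all these quantities are finite.

The function $M/B$ is tame. For $\theta=1$ this follows from (A10) and $B(x+e_k)=(x_k/|x|)B(x)$. For other $\theta$ we may therefore assume that $x_k>2$. By log-convexity, $M(x+\theta e_k)/M(x)$ lies between

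$$\{M(x)/M(x-e_k)\}^\theta\quad\text{and}\quad\{M(x+e_k)/M(x)\}^\theta.$$

Both are of order $(x_k/|x|)^\theta$, and the same argument applies to $B$. In particular,

$$M(x)\asymp B(x)\asymp|x|\Big/\prod_jx_j\quad\text{on }(0,1]^d.$$

*Step 2.* Define $G_k(x)=\operatorname{Lim}_nn^{1-d}U_k(x/n)$. By Step 1,

$$G_k(x)\asymp\prod_{j\ne k}x_j^{-1},\qquad\Phi_k=G_k\Big/\sum_jG_j \tag{A11}$$

on $\mathbb R_+^d$. For $t>0$,

$$0\le U_k(x/n)-U_k\{(x+te_k)/n\}\le C\int f_k(1-f_k^{t/n})f^{x/n}\,d\mu\le\frac{Ct}nM(x/n),$$

because $f_k\log(1/f_k)\le1$. Hence $G_k$ does not depend on $x_k$.

Since $\Phi$ is homogeneous, the ratio $G_k(cx)/G_k(x)$ is the same for every $k$. It therefore depends on none of the coordinates of $x$; call it $\chi(c)$. By (A11), $\chi(c)^n=\chi(c^n)\asymp c^{n(1-d)}$ for all $n$, so $\chi(c)=c^{1-d}$. Also $G_k$ is nonincreasing in each coordinate. Thus $e^{-\eta}x\le x'\le e^\eta x$ implies

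$$|\log G_k(x')-\log G_k(x)|\le(d-1)\eta.$$

It follows that $H_k(x)=G_k(x)\prod_{j\ne k}x_j$ is regular, bounded below by a positive constant and independent of $x_k$. Moreover,

$$\Phi_k(x)=x_kH_k(x)\Big/\sum_jx_jH_j(x). \tag{A12}$$

*Step 3.* The function

$$h(x)=\frac{M(x)}{B(x)}\,\frac{|x|}{\sum_jx_jH_j(x)}$$

is tame, and $U_k(x)=h(x)H_k(x)B(x+e_k)$. Since $\sum f_j=1$, we have $U_k(x)=\sum_jU_k(x+e_j)$. Divide by $B(x+e_k)$ and use

$$\frac{B(x+e_k+e_j)}{B(x+e_k)}=\frac{x_j+I(j=k)}{|x|+1}.$$

The result is (A7). By Lemma A5, $H_k=\sum_\tau v(k\tau)P_\tau$ for some coefficients $v(k\tau)$. Letting $P_\tau\to1$ shows that these are positive. Now (A12) is (5), and Proposition 2 gives (6). □

*Proof of Corollary 1.* Sufficiency is contained in Theorem 3. If $\Phi(x)$ is admissible, then $\Phi=\Phi^v$. By (A1) and the assumed limits, $v(\sigma^k)/v(\sigma)$ depends only on $k$ and $\sigma_1$. Take two orderings with the same first entry, and in each move $d,d-1,\ldots,1$ to the front in turn. Their first entries agree at every stage, so their weights are multiplied by the same factors. Both end as $(1,\ldots,d)$. Hence $v(\sigma)$ depends only on $\sigma_1$, which gives (2).

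Finally, let $\Phi$ be continuously differentiable and let $f\to e_i$. For $k\ne i$, $\Phi_k$ vanishes when $f_k=0$, so the mean value theorem shows that $\Phi_k(f)/f_k$ tends to the derivative of $\Phi_k$ at $e_i$ in the direction $e_k-e_i$. For $k=i$ the ratio tends to one. □

*Verification of Example 2.* Fix $n$. Let $\phi(p)=\sum_{j\ge0}c_j(1-p)^j$, where $c_0=1$ and

$$\frac{c_{j+1}}{c_j}=\frac{j(j+1)+n(2j+1)}{(j+1)(j+1+2n)}\le1-\frac1{2(j+1)}.$$

Comparison with the binomial series gives $0<\phi(p)\le p^{-1/2}$ and $|\phi'(p)|\le p^{-3/2}$. The recursion says that $\{p(1-p)\phi'\}'=n(2p\phi'+\phi)$. Hence, for $0<k<n$ and $s=k/n$,

$$\frac d{dp}\Big[p^k(1-p)^{n-k}\{(p+s)\phi-p(1-p)\phi'/n\}\Big]=n(s^2-p^2)p^{k-1}(1-p)^{n-k-1}\phi.$$

The expression in square brackets vanishes at both endpoints. Under the prior $\phi(p)\,dp/\{p(1-p)\}$, each count $0<k<n$ therefore has finite marginal mass, and the posterior mean of $p^2$ is $s^2$. An estimator with risk nowhere larger must agree with the plug-in estimator at $k=0$ and $k=n$, because the risk is zero at $p=0$ and $p=1$. Integrating over the remaining counts as in Lemma A1 shows that it agrees everywhere. □

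*Verification of Example 3.* An estimator with risk nowhere larger agrees with $\Phi(x)$ when only one bin is occupied, because the risk is zero at the vertices. For the other samples it suffices to find a prior that gives them finite total mass and has posterior mean $\Phi(x)$.

Let $A=(A_1,A_2,A_3)$ range over the angles of acute triangles, and put $f_1=\cot A_2\cot A_3$ and cyclically. Then $f\in\mathscr S^\circ$, and

$$s_k=\frac1{\sin A_k\cos A_k}=\frac1{(1-f_k)\prod_j\sin A_j}$$

satisfies $\Phi_k(f)=s_k/\sum s_j$. Take the prior $\sum s_j\,dA$. The probability that at least two bins are occupied is at most $E(N)(1-\max f_k)$, and

$$(1-\max f_k)\sum_js_j\le3\Big/\prod_j\sin A_j.$$

The right-hand side is integrable, because at most one angle is below $\pi/4$ and the region $A_j<\varepsilon$ has area $O(\varepsilon^2)$.

For such a sample, $f^x=\prod_k(\cot A_k)^{|x|-x_k}$ has all its exponents positive. It vanishes on the sides $A_k=\pi/2$ of the region of integration, apart from the corners. Integrating $(\partial/\partial A_j-\partial/\partial A_k)f^x$ shows that $(|x|-x_k)\int s_kf^x\,dA$ is the same for all $k$. The posterior mean of $\Phi_k(f)$ is therefore proportional to $(|x|-x_k)^{-1}$, as (7) requires. □
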